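# Sequential Influence Maximization Under Network Uncertainty: A Tight $1-e^{-1/M}$ Threshold for Independent Cascades with Observed Activations

Claude

*Autonomous unpublished manuscript*

***Abstract*—An agent seeds the visible part of a network whose hidden part is one of $M$ known graphs. It places seeds one at a time, so early cascades can reveal which graph is real. We determine what this is worth to a polynomial-time agent in the Independent Cascade model. If the agent sees every activation, then for each fixed $M$ the optimal approximation ratio is $1-e^{-1/M}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. A policy that never updates its beliefs attains this ratio up to any $\epsilon>0$. On $n$-node networks with $M/\ln n\to\infty$, the one-shot greedy algorithm already attains $(1-o(1))/M$, which is asymptotically optimal whether or not hidden activations are seen. If the agent also sees live edges into already active nodes, then $O_\epsilon(k\log 2M)$ seeds match the best $k$-seed policy, up to an $\epsilon$ fraction of the optimum with the network known. Without these observations, even $Mk$ seeds do not suffice in polynomial time.**

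*Keywords*: Influence Maximization, Partial Visibility, Adaptivity, Hardness of Approximation.

## I. Introduction

A campaign that spreads a message by word of mouth seldom knows its whole network. Eshghi et al. [1] model this with a visible subgraph and $M$ candidate graphs for the remainder. When all $k$ seeds are chosen at once, they show that the classical ratio $1-1/e$ survives. Their benchmark, however, also chooses its seeds without learning anything. Field campaigns run in stages so that early observations can guide later choices [2]. This raises a basic question: can an agent efficiently learn the network from its own campaign?

In the worst case it cannot. Our results are as follows. The negative ones concern the Independent Cascade model and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

- **An exact threshold.** Suppose the agent sees every activation. For fixed $M$, the best polynomial-time ratio to the optimal sequential policy is $1-e^{-1/M}$. With $\alpha k$ seeds against the optimum's $k$, where $\alpha\ge1$, it is $1-e^{-\alpha/M}$ (Theorems 1 and 2). A second candidate graph thus lowers the threshold from $0.632$ to $0.393$. The same threshold holds for the worst-case objective over the $M$ graphs.
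- **Asymptotic optimality of one-shot seeding.** The greedy algorithm of [1], given polynomially many samples, is within a factor $M+O(\sqrt{M\ln n}+\ln n)$ of a sequential agent that knows the true network (Theorem 3). When $M/\ln n\to\infty$, no polynomial-time policy that watches activations improves even the leading constant.
- **The source of the difficulty.** Once a node is active, later attempts to influence it leave no trace, so one experiment can spoil another. If these attempts are observed, $O_\epsilon(k\log 2M)$ seeds match the best $k$-seed policy, up to $\epsilon$ times the known-network optimum (Theorem 4).

The obstacle is computational. On our hard instances, an unbounded agent that watches only the visible nodes does almost as well as one that is told the network.

## II. Related Work

### A. Classical Setting

Kempe et al. [3] proved the $1-1/e$ guarantee for one-shot seeding, and Reverse Reachable (RR) sets [4] made it scalable. Golovin and Krause [5] obtained the same ratio for sequential seeding on a known network. Their full-adoption feedback reveals the edges leaving every active node. On a known network, edges into already active nodes are irrelevant. We show that they become decisive when the network is uncertain.

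The gap between sequential and one-shot seeding on a single network is studied in [6], [7] and, recently, by de Azevedo and Hennebelle [8]. Lemma 2 below implies an $O(\log n)$ bound on this gap. We claim no priority for that consequence or for the deletion argument behind it, which may overlap with [8]. We need a form with a coefficient arbitrarily close to one, so that the logarithm does not multiply $M$.

### B. Partial Information Setting

Yadav et al. [2] plan sequential campaigns on uncertain networks with POMDP heuristics. The closest hardness result that we know is in [5], where adaptive maximization is shown to be inapproximable for general, implicitly described priors. Ours holds for two explicitly listed networks and gives the exact ratio for each $M$. On the algorithmic side, the value $1-e^{-1/M}$ is familiar from dividing a budget among $M$ objectives [9]. The new fact is that learning cannot improve it.

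Approximation algorithms are known for adaptive search with finitely many scenarios [10], with noisy scenarios [11], and with separated mixtures of product distributions [12]. In those models a test never destroys the outcome of another test. Section V treats cascades with the same property. It combines the reward-and-information trade-off of Russo and Van Roy [13] with a known Hellinger inequality [14], [15].

## III. System Model

### A. Information Structure

Directed graphs $G_1,\dots,G_M$ on a node set $V$, with $|V|=n\ge2$, agree on the subgraph induced by a nonempty visible set $V_v$. The true network is $G_\theta$, where $\Pr[\theta=i]=q_i$. The agent knows the graphs and the prior, and may seed only visible nodes.

### B. Influence Model

In the Independent Cascade (IC) model, each edge of $G_\theta$ is live independently with a given probability. Weighted Cascade (WC) is the special case in which this probability is the reciprocal of the in-degree of the head. Edge states are drawn once. In each round the agent places one seed, and every node reachable from it along live edges becomes active. The agent then receives one of three kinds of feedback.

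- *Visible feedback*: the newly active visible nodes.
- *Activation feedback*: all newly active nodes and the live edges among them.
- *Edge feedback*: all newly active nodes and all live edges leaving them, including those into previously active nodes.

The *spread* of a policy is the expected final number of active nodes. Policies may be randomized.

### C. Problem Statement

**Problem 1** (SPV-IM). *Given the networks, the prior, a feedback model and a budget $1\le k\le n$, find a policy of maximum spread that places at most $k$ seeds.*

Let $C_i\ge1$ be the optimal $k$-seed spread with edge feedback when the network is known to be $G_i$, and put $C=\sum_iq_iC_i$. The optima for the three feedback models satisfy
$$\mathrm{OPT}^{\rm vis}\le \mathrm{OPT}^{\rm act}\le \mathrm{OPT}^{\rm edge}\le C.$$
These benchmarks always use $k$ seeds, even when our policy uses more.

Our policies estimate expectations of polynomially bounded variables by simulation. By Hoeffding's inequality, inverse-polynomial accuracy with exponentially small failure probability takes polynomial time. In the analysis, we replace a failed estimate by the true value. This changes the spread by at most $n$ times the total failure probability, which we absorb into $\epsilon$.

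## IV. Sequential Influence Maximization under Partial Visibility

### A. Complexity of SPV-IM

We use two published results.

**Fact 1** ([16], [17]). *It is NP-hard to distinguish $m$-vertex graphs with independence number at least $m^{2/3}$ from those with independence number at most $m^{1/3}$.*

**Fact 2** ([18], [19]). *For every $\eta>0$, the following two cases are NP-hard to distinguish, given an integer $\kappa$ and a family of subsets of $U$, each of size $|U|/\kappa$. Either $\kappa$ sets cover $U$, or, for every $\ell$, any $\ell$ sets cover at most $(1-e^{-\ell/\kappa}+\eta)|U|$ elements.*

**Theorem 1.** *Fix $M\ge1$, $\alpha\ge1$ and $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy with activation feedback and at most $\alpha k$ seeds guarantees spread*
$$(1+\epsilon)\,(1-e^{-\alpha/M})\,\mathrm{OPT}^{\rm vis}$$
*on IC instances with $M$ equally likely networks. This holds even on instances with $C\le(1+\epsilon)\mathrm{OPT}^{\rm vis}$. It also holds for growing $M$, on instances with $M\ge n^c$ for some $c=c(\epsilon)>0$.*

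*Proof.* Put $\rho=1-e^{-\alpha/M}$, so that $\rho\ge1/(2M)$. Let $\delta$ be the reciprocal of a large integer depending only on $\epsilon$. We reduce from satisfiability of a formula $\varphi$, in time polynomial in $|\varphi|$ and $M$.

**Step 1: Two auxiliary instances.** Apply Fact 1 to $\varphi$ to obtain a graph $\Gamma$. Lexicographic powers preserve both exponents, so we may assume $m\ge(4M/\delta)^6$.

Apply Fact 2 to the same formula with $\eta=\delta^2/2$. If $\varphi$ is unsatisfiable, any $\ell=x\kappa$ sets cover a fraction of $U$ that is at most
$$\min\{x,\;1-e^{-x}+\eta\}\le(1+\delta)(1-e^{-x}).\tag{1}$$
For $x\le\delta$, this follows from $x\le(1+x)(1-e^{-x})$. For $x\ge\delta$, it follows from $\eta\le\delta(1-e^{-\delta})$. The right side of (1) is concave, so it remains an upper bound for a disjoint union of copies of the set system. We may therefore assume $\kappa\ge m/\delta$. Set $k=\kappa+m\le(1+\delta)\kappa$.

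**Step 2: The networks.** The following edges have probability one and are common to all networks.

- For each vertex $a$ of $\Gamma$, a visible *probe* points to a hidden node $y_a$.
- For each $a$ and $i\le M$, a hidden node $z_{a,i}$ points to a visible *sensor* $w_{a,i}$.
- Whenever $a$ and $b$ are adjacent in $\Gamma$, the node $y_a$ points to all of $z_{b,1},\dots,z_{b,M}$.
- There are $M$ disjoint copies of the set system. Each set is a visible node and points to its elements, which are hidden.
- A hidden *hub* points to $L=2Mn_0/\delta^2$ hidden prize nodes, where $n_0$ counts all nodes other than prizes.

Network $G_i$ has two further kinds of edges, both between hidden nodes.

- A *signal* edge $y_a\to z_{a,i}$ for each $a$, with probability $\beta=1/\lceil\sqrt m\rceil$.
- A *payoff* edge from each element of copy $i$ to the hub, with probability $\delta/|U|$.

Thus a probe occasionally announces $\theta$, but it always spoils the sensors of its neighbors. Note that $n_0\le\delta^2\rho L$.

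**Step 3: Satisfiable formulas.** Seed the probes of an independent set of size at least $m^{2/3}$. For each $a$ in this set, no neighbor of $a$ is probed. Hence the only sensor of $a$ that can become active is $w_{a,\theta}$, and it does so independently with probability $\beta$. Visible feedback therefore identifies $\theta$, except with probability at most $\exp(-m^{1/6}/2)\le\delta$.

Then seed $\kappa$ sets that cover copy $\theta$. In every network, the spread is at least
$$(1-\delta)(1-e^{-\delta})L\ge(1-\delta)^2\,\delta L.\tag{2}$$
Some payoff edge is live with probability at most $\delta$, so $C\le n_0+\delta L\le(1+\delta)\delta L$.

**Step 4: Unsatisfiable formulas.** Take any policy with activation feedback and at most $\alpha k$ seeds, and fix its random bits. Its *silent run* is its run when all signal and payoff edges are dead. This run does not depend on $\theta$.

Call a probe *fresh* if the silent run seeds it before any neighboring probe. Fresh probes form an independent set, so there are at most $m^{1/3}$ of them. Let $F$ be the event that some fresh probe has a live signal edge. Then
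$$\Pr[F]\le m^{1/3}\beta\le m^{-1/6}\le\delta\rho.$$

Let $H$ be the event that some element covered in the silent run has a live payoff edge. If that run seeds $\ell_i$ sets in copy $i$, then (1) and concavity give
$$\Pr[H]\le\frac{\delta(1+\delta)}M\sum_i(1-e^{-\ell_i/\kappa})\le\delta(1+\delta)\big(1-e^{-\alpha k/(M\kappa)}\big)\le\delta(1+\delta)^2\rho.$$

If neither $F$ nor $H$ occurs, the actual run equals the silent run, by induction on the rounds. Indeed, when a probe that is not fresh is seeded, the head of its signal edge is already active. That edge is then neither effective nor observed.

Consequently the hub is activated only if $H$ occurs, or if $F$ occurs and some payoff edge is live. Signal and payoff edges are independent given $\theta$, so the latter event has probability at most $\delta^2\rho$. The spread is at most
$$n_0+L\big(\delta(1+\delta)^2\rho+\delta^2\rho\big)\le\big((1+\delta)^2+2\delta\big)\rho\,\delta L.\tag{3}$$

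**Step 5: Deciding $\varphi$.** For small $\delta$, the product of $(1+\epsilon)\rho$ and the bound (2) exceeds (3) by a constant factor. Satisfiable formulas also give $C\le(1+\epsilon)\mathrm{OPT}^{\rm vis}$. Polynomially many simulations of a policy with the stated guarantee would therefore decide $\varphi$ with bounded error. For the last claim, take $M=|\varphi|$. Then $n$ is polynomial in $M$. □

### B. Performance Guarantees with Activation Feedback

We begin with a single network $G$. We repeatedly use the following standard observation. Suppose a policy has activated the set $A$. Its run depends only on its random bits and the edges with tails in $A$. Conditionally on these, all other edges remain independent with their original probabilities, and no live edge leads from $A$ to its complement.

**Definition 1.** *For $D\subseteq V$, let $W(D)$ be the optimal $k$-seed spread with edge feedback in $G-D$. Let $r_D(v)$ be the expected number of nodes reachable from $v$ in $G-D$, with $r_D(v)=0$ for $v\in D$. A subscript $i$ indicates that $G=G_i$.*

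All maxima over $v$ below range over $V_v$.

**Lemma 1.** *For every $D\subseteq V$:*

*(a) $W(D)\le k\max_v r_D(v)$ and $W(D)\le W(\emptyset)$.*

*(b) If $A$ is the set activated in the whole network $G$ by any policy, with any number of seeds, then $W(D)\le\mathbb E|A|+\mathbb E\,W(D\cup A)$.*

*Proof.* (a) Given the past, the expected gain of a seed $v$ in $G-D$ is $r_{D'}(v)\le r_D(v)$ for some $D'\supseteq D$. This gives the first bound. For the second, a policy for $G-D$ can be run in $G$ by disregarding paths through $D$.

(b) Generate $A$. On the same live-edge graph with $D$ deleted, run an optimal policy $\pi$ for $G-D$. Condition on $A$ and on the edges with tails in $A$.

A cascade that enters $A$ never leaves it. Hence a policy for $G-(D\cup A)$ can simulate $\pi$: it skips seeds in $A$ and draws the states of edges entering $A$ itself. It activates exactly those nodes outside $A$ that $\pi$ activates. So $\pi$ activates at most $|A|$ nodes inside $A$ and, in conditional expectation, at most $W(D\cup A)$ nodes outside. □

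**Algorithm 1** Seeding without learning.

```
for t = 1, ..., K do
    Let A be the set of active nodes;
    Draw j uniformly from {1, ..., M};
    Estimate r_{j,A}(v) to within η for each visible v;
    Seed a node with the largest estimate;
end for
```

**Theorem 2.** *With activation feedback and $K\ge1$ seeds, Algorithm 1 can be run in time polynomial in the input size, $K$ and $1/\epsilon$ so that, for every $i$, its spread on $G_i$ is at least*
$$(1-\epsilon)\big(1-e^{-K/(Mk)}\big)C_i.$$

*Proof.* Condition on $\theta=i$. Let $A_t$ be the active set after $t$ rounds, and put $u_t=C_i-\mathbb E|A_t|$. Lemma 1 gives $u_t\le k\,\mathbb E\max_v r_{i,A_t}(v)$. The next round draws $j=i$ with probability $1/M$, and other draws give nonnegative gains. Thus
$$u_{t+1}\le\Big(1-\frac1{Mk}\Big)u_t+\frac{2\eta}M,\qquad\text{so}\qquad u_K\le e^{-K/(Mk)}C_i+\frac{2\eta K}M.$$
Take $\eta=\epsilon/(8kK)$, and use $C_i\ge1$ and $1-e^{-K/(Mk)}\ge1/(2Mk)$. □

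**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and fix $M$. Under IC with activation feedback, the supremum of the polynomial-time approximation ratios for SPV-IM is $1-e^{-1/M}$. The same is true when the objective is the minimum spread over the $M$ networks.*

*Proof.* Combine Theorems 1 and 2. For the minimum objective, Theorem 2 and (2) hold in every network, while (3) bounds the average and hence the minimum. □

### C. Performance Guarantees without Feedback

Algorithm 1 needs to know which hidden nodes are active. We now show that, for large $M$, one can do essentially as well with no observations.

For a fixed seed set $T$, write $\sigma(T)$ for its spread and $\Delta(v\mid T)=\sigma(T\cup\{v\})-\sigma(T)$. Small marginals $\Delta(v\mid T)$ do not directly bound a sequential policy, which can pick exactly the nodes that the cascade of $T$ happened to miss. We remove this advantage by deleting several independent cascades of $T$.

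**Lemma 2.** *In a single network, for every nonempty $T\subseteq V_v$ and $0<\gamma\le1$,*
$$W(\emptyset)\le\Big(2+\frac{3\ln n}\gamma\Big)\sigma(T)+(1+\gamma)\,k\max_v\Delta(v\mid T).$$

*Proof.* **Step 1.** Let $j=\lceil3\ln n/\gamma\rceil$. Let $A_1,\dots,A_j$ be the sets reached from $T$ in independent live-edge graphs of the whole network, and let $D$ be their union. Applying Lemma 1(b) $j$ times gives
$$W(\emptyset)\le j\,\sigma(T)+\mathbb E\,W(D).\tag{4}$$

**Step 2.** Put $\Delta^*=\max_v\Delta(v\mid T)$. For each visible $v$ and each $t$, we have $\mathbb E\,r_{A_t}(v)=\Delta(v\mid T)\le\Delta^*$. Also $r_D(v)\le\min_t r_{A_t}(v)$. Markov's inequality and independence give
$$\Pr[r_D(v)>(1+\gamma)\Delta^*]\le(1+\gamma)^{-j}\le n^{-2},$$
where we used $\ln(1+\gamma)\ge2\gamma/3$. If $\Delta^*=0$, the probability is zero.

**Step 3.** By a union bound and Lemma 1(a), $W(D)\le(1+\gamma)k\Delta^*$ except with probability at most $1/n$. Since $W(D)\le n$ always,
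$$\mathbb E\,W(D)\le(1+\gamma)k\Delta^*+1.$$
Substitute this in (4) and use $1\le\sigma(T)$. □

Return to $M$ networks, with $\sigma=\sum_iq_i\sigma_i$ and $\Delta=\sum_iq_i\Delta_i$. The algorithm of [1] estimates $\sigma$ from RR sets and repeatedly adds the visible node with the largest estimated marginal.

**Theorem 3.** *Let $1\le K\le|V_v|$ and $\lambda=Mk/K$. With polynomially many RR sets, the greedy set $T$ of size $K$ satisfies, with probability at least $1-2^{-n}$,*
$$\sigma(T)\ge\frac{C}{\lambda+4\sqrt{\lambda\ln n}+3\ln n+3}.$$

*Proof.* **Step 1.** Put $\eta=1/(4Mk)$. By Hoeffding's inequality and a union bound over all seed sets, polynomially many RR sets per network estimate every marginal to within $\eta$, with the stated probability. By submodularity, each greedy step then gains at least $\max_v\Delta(v\mid T)-2\eta$, where $T$ is the final set. Therefore
$$\max_v\Delta(v\mid T)\le\sigma(T)/K+2\eta.\tag{5}$$

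**Step 2.** Since $q_i\Delta_i\le\Delta$, we have $\sum_iq_i\max_v\Delta_i(v\mid T)\le M\max_v\Delta(v\mid T)$. Average Lemma 2 over the networks and apply (5). As $2\eta(1+\gamma)Mk\le1\le\sigma(T)$, we obtain
$$C\le\Big(3+\frac{3\ln n}\gamma+(1+\gamma)\lambda\Big)\sigma(T).$$
Take $\gamma=\min\{1,\sqrt{\ln n/\lambda}\}$. □

If $k\ge|V_v|$, seeding every visible node attains $C$. Otherwise we may take $K=k$. Since $1-e^{-1/M}\le1/M$, Theorems 1 and 3 give the following.

**Corollary 2.** *As $M/\ln n\to\infty$, one-shot greedy seeding has ratio at least $(1-o(1))/M$ for SPV-IM. Under IC with visible or activation feedback, no polynomial-time policy guarantees $(1+\epsilon)/M$ throughout this regime for any fixed $\epsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

## V. Learning from Edge Feedback

Step 4 of the proof of Theorem 1 relies on an unobserved edge into an active node. With edge feedback, no experiment is ever spoiled, and logarithmically many multiples of the budget suffice.

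By simulating Algorithm 1 on each network alone, compute numbers $B_i\in[C_i,2C_i]$. Put $B=\sum_iq_iB_i$. The agent adopts the prior $q_iB_i/B$. Under this prior, the expectation of $|A|/B_\theta$ equals the true spread divided by $B$.

At a history with active set $A$, let $\mu$ be the posterior. It is computable because each likelihood is a product over the edges with tails in $A$. Let $P_i^v$ be the law of the feedback from seeding $v$ next in $G_i$, and put $\bar P^v=\sum_i\mu_iP_i^v$.

**Definition 2.** *The information and the score of $v$ are*
$$I(v)=\sum_i\mu_i\,\mathrm{KL}(P_i^v\,\|\,\bar P^v),\qquad \psi(v)=\sum_i\mu_i\frac{r_{i,A}(v)}{B_i}+9I(v).$$

The quantity $I(v)$ is the expected drop in the entropy of $\mu$, so it can be estimated by simulation. Our policy always seeds a node with the largest estimated score.

Write $d(P,R)=1-\sum_x\sqrt{P(x)R(x)}$. This quantity does not increase when the same map is applied to both laws, and $2d\le\mathrm{KL}$. The next lemma is known with other constants [14], [15]. We include a short proof.

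**Lemma 3.** *Let $P$ and $R$ be laws of a finite sequence, given by one-step conditional laws $P_t$ and $R_t$. Then $d(P,R)\le9\,\mathbb E_R\sum_td(P_t,R_t)$.*

*Proof.* Under $R$, let $x_t$ be the square root of the likelihood ratio of step $t$, and put $d_t=d(P_t,R_t)$. Given the past, $\mathbb E(1-x_t)=d_t$ and $\mathbb E(1-x_t)^2\le2d_t$. For $z,x\ge0$,
$$\frac1{1+zx}-\frac1{1+z}=\frac{z(1-x)}{(1+z)^2}+\frac{z^2(1-x)^2}{(1+z)^2(1+zx)}.$$
So step $t$ raises the conditional expectation of $1/(1+x_1\cdots x_t)$ by at most $d_t/4+2d_t$. The full product has mean $1-d(P,R)$. Jensen's inequality now gives
$$\frac12+\frac{d(P,R)}4\le\frac1{2-d(P,R)}\le\frac12+\frac94\,\mathbb E_R\sum_td_t.\qquad\square$$

**Lemma 4.** *From any history, suppose a policy places at most $k$ further seeds and activates $N$ further nodes. Then*
$$\sum_i\mu_i\,\mathbb E_i[N]/B_i\le4k\max_v\psi(v).$$

*Proof.* Fix the policy's random bits. Let $S$ be the set of its seeds that are inactive when chosen. With $A$ the initial active set, define
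$$g_i(S)=\min\Big\{1,\;\sum_{v\in S}r_{i,A}(v)/B_i\Big\}.$$

**Step 1.** In $G_i$, each seed $v$ has conditional expected gain at most $r_{i,A}(v)$. Let $\tau$ be the first round whose seed brings the sum of these bounds to $B_i$ or more. Whether a round is $\tau$ is known before its cascade occurs.

The rounds before $\tau$ gain at most $B_i\mathbb E_ig_i$ in expectation. By Lemma 1(a), the remaining rounds gain at most $C_i\Pr_i[\tau<\infty]\le B_i\mathbb E_ig_i$. Hence
$$\mathbb E_i[N]/B_i\le2\,\mathbb E_ig_i.\tag{6}$$

**Step 2.** Let $P_i$ be the law of the policy's transcript in $G_i$. Define a reference law $R$ as follows. In every round, draw a new network from $\mu$, and generate in it the feedback of the current seed, given the current active set. The policy stops on any transcript for which it is undefined.

The feedback of $v$ at a later time can be generated from a sample of $P_i^v$. One keeps the nodes reachable from $v$ without entering the current active set, together with their live outgoing edges. This map does not depend on $i$. So the one-step distance between $P_i$ and $R$ is at most $d(P_i^v,\bar P^v)$, and Lemma 3 gives
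$$\sum_i\mu_i\,d(P_i,R)\le\frac92\,\mathbb E_R\sum_{v\in S}I(v).\tag{7}$$

**Step 3.** From $a\le2b+2(\sqrt a-\sqrt b)^2$ and $0\le g_i\le1$, we get $\mathbb E_ig_i\le2\,\mathbb E_Rg_i+4d(P_i,R)$. Averaging and using (7),
$$\sum_i\mu_i\,\mathbb E_ig_i\le2\,\mathbb E_R\sum_{v\in S}\psi(v)\le2k\max_v\psi(v).$$
Combine this with (6). □

**Theorem 4.** *For $0<\epsilon\le1/2$, a policy with edge feedback, running in time polynomial in the input size and $1/\epsilon$, uses*
$$O\big(k\log(1/\epsilon)+k\,\epsilon^{-1}\log M\big)$$
*seeds and has spread at least $\mathrm{OPT}^{\rm edge}-\epsilon C$.*

*Proof.* Put $\gamma=\epsilon/3$. Run the score policy for
$$K=\big\lceil4k\big(1+\ln(1/\gamma)+9\gamma^{-1}\ln M\big)\big\rceil$$
rounds, estimating scores to within $\eta=\gamma/(2K)$.

**Step 1.** Let $Bu_t$ be $\mathrm{OPT}^{\rm edge}$ minus the spread after $t$ rounds. Then $u_0\le1$ and $u_t$ is nonincreasing. Let $J_t$ be the expected information of the seed in round $t+1$, under the adopted prior. Entropy drops telescope, so $\sum_tJ_t\le\ln M$.

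After round $t$, consider running an optimal policy from its beginning on the same live-edge graph. Edge feedback makes this possible, because the live edges leaving every active node are known. This continuation activates everything that the optimal policy activates. Lemma 4 therefore gives
$$u_t\le4k\,\mathbb E\max_v\psi(v)\le4k\,(u_t-u_{t+1}+9J_t+2\eta).$$

**Step 2.** If $u_K>\gamma$, then
$$\ln\frac1\gamma>\ln\frac{u_0}{u_K}\ge\sum_{t<K}\frac{u_t-u_{t+1}}{u_t}\ge\frac K{4k}-\frac{9\ln M}\gamma-1,$$
which contradicts the choice of $K$. So the shortfall is at most $\gamma B\le2\epsilon C/3$. The remaining $\epsilon C/3$ covers failed estimates. □

**Corollary 3.** *With edge feedback, $O(k\log 2M)$ seeds suffice to guarantee spread $\mathrm{OPT}^{\rm vis}-C/4$ in polynomial time. Under IC with activation feedback, $Mk$ seeds do not suffice for any fixed $M$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

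*Proof.* The first claim follows from Theorem 4. For the second, apply Theorem 1 with $\alpha=M$ and $\epsilon=0.01$. When $C\le1.01\,\mathrm{OPT}^{\rm vis}$, the guarantee is at least $0.74\,\mathrm{OPT}^{\rm vis}$, and $0.74>1.01(1-1/e)$. □

## VI. Conclusions and Future Work

For one-shot seeding, uncertainty among $M$ networks leaves the approximation ratio unchanged [1]. For sequential IC seeding with observed activations, it moves the threshold to exactly $1-e^{-1/M}$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. An efficient agent then gains nothing in the worst case by trying to identify the network. When $M$ is much larger than $\log n$, it gains asymptotically nothing from watching activations at all. These are worst-case statements, and they do not rule out useful learning on particular networks.

Two cases remain open. With visible feedback and $M=O(\log n)$, Theorems 1 and 3 do not determine the exact ratio. Also, our algorithms apply to WC, but our reduction uses nodes with many certain incoming edges, so the threshold for WC may be higher.
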